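# Adaptive Networks Can Learn to Stop Communicating

Claude

*Autonomous unpublished manuscript*

## 1 Adaptive Networks

Let $(w(k),a(k))$, $k=0,1,\ldots$, be a finite Markov chain of states and actions for a network of $n\ge2$ components, as in the model of Moallemi and Van Roy [6]. The law of $w(k)$ is determined by $(w(k-1),a(k-1))$. When $w(k)$ falls in a given set $\mathbb W_i$, component $i$ draws a new action from a policy $\pi^i_{\theta_i}(\cdot|w(k))$. At other epochs it repeats its last action.

Component $i$ earns a reward $r_i(k)$, a function of $(w(k),a(k))$ with $|r_i(k)|\le R$. We write $\mathbf r(k)$ for the vector of rewards, $r(k)$ for their average, and $\lambda(\theta)$ for the long-run mean of $r(k)$.

The state also lists, in order, the pairs of components that communicate during the epoch. In such an *exchange*, both members replace the value of a register by the mean of their two values. Let $Q(k)$ be the resulting matrix, let $\hat Q(\ell,k)=Q(k)\cdots Q(\ell+1)$, and let $\mathcal E$ be the matrix with all entries $1/n$.

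**Assumption 1.1.** *For each $\theta$, the chain has a single recurrent class, which is aperiodic. The pairs that exchange in recurrent states connect all the components. The policies are continuously differentiable, and the scores*
$$\nabla_i(k)=\mathbf 1_{\{w(k)\in\mathbb W_i\}}\nabla_{\theta_i}\log\pi^i_{\theta_i}(a_i(k)|w(k))$$
*are bounded in norm by $L$.*

The scores are martingale differences for the filtration $(\mathcal F_k)$ of the chain. For $\alpha,\beta\in(0,1)$, define traces and registers, equal to zero for $k\le0$, by
$$z_i(k)=\beta z_i(k-1)+\nabla_i(k),\qquad Y(k)=\alpha Q(k)Y(k-1)+\mathbf r(k).$$
The centralized gradient estimator [2] and the distributed estimator [6] are
$$\bar\chi_i(k)=z_i(k)r(k),\qquad \chi_i(k)=(1-\alpha)z_i(k)Y_i(k).$$
The distributed algorithm adds $\epsilon\chi_i(k)$ to $\theta_i$ at each epoch.

The *mean field* $g(\theta)$ of an estimator is the long-run average of its expectation with $\theta$ held fixed. Its *mean ODE* is $\dot\theta=g(\theta)$. At each fixed $\theta$, the mean field of $\chi$ tends to $\nabla\lambda(\theta)$ as $\beta\uparrow1$ and then $\alpha\uparrow1$ [6, Theorem 5.1]. Bounded iterates follow the mean ODE as $\epsilon\to0$ [6, Theorem 7.1].

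In this model the actions influence who communicates, so the algorithm tunes the communication on which it relies. We ask where this leads, and whether the effect can be removed.

Sections 2 and 3 treat networks in which each component learns both a task and whether to stay awake, and sleeping affects no reward. We show that, under the mean ODE, *the total communication up to time $t$ is $O(\log t)$*, on every connected graph and from every initial policy, in each of two cases.

- Actions are redrawn at every epoch, the local rewards are steeply ranked, and $\alpha,\beta$ are arbitrary (Theorem 3.1). Any task can be put in this form by adding to the local rewards constants that sum to zero.
- The local rewards have any fixed strict ranking, and actions and traces persist much longer than registers (Theorem 3.3).

Each component then follows the gradient of its own reward, and $\lambda$ can converge to its infimum (Theorem 3.4).

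Sections 4 and 5 remove the effect in every network satisfying Assumption 1.1. With one more scalar per exchange and a common random seed, we obtain an estimator whose mean field *equals* the centralized one for all $\theta,\alpha,\beta$. For fixed $\theta$ and $\alpha=\beta$, the two averages over $K$ epochs differ by $O(K^{-1/2})$ in root mean square, uniformly in $\beta$.

Later analyses of decentralized learning assume a mean contraction of the consensus matrices [10], or run several rounds of averaging on a fixed graph to make the bias small [3]. They do not let learning alter the contraction. Singh, Jain and Sukhbaatar [9] observed experimentally that agents with individual rewards learn to withhold messages in competitive tasks. Here the components share one objective, and the conflict comes from the averaging itself. Our proofs proceed from the best-rewarded component downward, as in Akerlof's argument [1].

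The correction combines the telescoping identity behind reward shaping [7] with the randomized truncation of McLeish [4] and of Rhee and Glynn [8]. Multilevel randomization was applied to exogenous Markovian graphs in [5].

## 2 Sleeping Components

Fix a connected graph on the components, with edge set $E$. Set $p=1/|E|$, and fix $\nu\in(0,1]$.

The action of component $i$ is a pair $(s_i,b_i)\in\{0,1\}^2$. The component is *awake* if $s_i=1$ and makes an *effort* if $b_i=1$. Its parameter is $\theta_i=(\xi_i,\zeta_i)$, and the two bits are drawn independently, with means
$$x_i=\frac1{1+e^{-\xi_i}},\qquad y_i=\frac1{1+e^{-\zeta_i}}.$$
The rewards are arbitrary functions $r_i(b)$ of the effort vector, and $\bar r=\bar r(y)$ is the vector of their means. Each epoch has two steps.

1. An edge is drawn uniformly. Its endpoints exchange if both were awake at the previous epoch.
2. Independently, with probability $\nu$, all components redraw their actions.

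The state records the exchange and whether a redraw occurred. Assumption 1.1 holds at every $\theta$. Component $i$ takes part in an exchange with probability
$$c_i=p\,x_i\sum_{j\sim i}x_j .$$

For a set $A$ of awake components, the mean of $Q(k)$ is
$$W_A=I-\frac p2\sum_{\{i,j\}\in E,\ \{i,j\}\subset A}(e_i-e_j)(e_i-e_j)^\top .$$
As a mean of averaging projections, this matrix is symmetric, stochastic and positive semidefinite. Define
$$u_A=(1-\alpha)(I-\alpha W_A)^{-1}\bar r,\qquad \gamma=\beta(1-\nu),\qquad h_i=\xi_i+e^{\xi_i}.$$
Then $\dot h_i=\dot\xi_i/(1-x_i)$. Unless stated otherwise, dots refer to the mean ODE of $\chi$.

**Lemma 2.1.** *There are a vector $\bar u$ with $\|\bar u\|_\infty\le R$ and stochastic matrices $M_1,M_2,\ldots$, depending on $\theta$, with the following property. Put $H=\sum_{m\ge1}(\alpha\beta)^mM_m$, and*
$$v_A(m)=u_A+(\alpha W_A)^m(\bar u-u_A),$$
$$\Gamma_i(A)=(1-\gamma)\,e_i^\top(I+\nu H)\sum_{m\ge1}\gamma^{m-1}\big(v_{A\cup\{i\}}(m)-v_A(m)\big).$$
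*If $A$ contains each $j\ne i$ independently with probability $x_j$, then*
$$\dot h_i=\frac{\nu\beta}{1-\gamma}\,x_i\,\mathrm E[\Gamma_i(A)].\tag{2.1}$$
*For $\nu=1$, let $W=\mathrm E[Q(k)]$, $G=(I-\alpha\beta W)^{-1}$ and $u=(1-\alpha)(I-\alpha W)^{-1}\bar r$. Then*
$$\dot h_i=-\frac{\alpha\beta p}2\sum_{j\sim i}x_ix_j\,(G_{ii}-G_{ij})(u_i-u_j).\tag{2.2}$$

*Proof.* Traces and registers are bounded and forget the past geometrically, so we may use the stationary process indexed by $\mathbb Z$. Let $U(k)=(1-\alpha)Y(k)$, so that $\|U(k)\|_\infty\le R$. The mean field for $\theta_i$ is
$$\sum_{m\ge0}\beta^m\,\mathrm E[\nabla_i(0)U_i(m)].\tag{2.3}$$
The $\xi_i$ coordinate of $\nabla_i(0)$ is $s_i(0)-x_i$ if there is a redraw at epoch $0$, and zero otherwise. Condition on that redraw. Then $\dot\xi_i=\nu x_i(1-x_i)D_i$, where $D_i$ is the change in $\mathrm E\sum_m\beta^mU_i(m)$ when $s_i(0)$ goes from $0$ to $1$.

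Let $\tau\ge1$ be the time of the next redraw, and let $\bar u$ be the conditional mean of $U(0)$. The vector $U(0)$ is independent of $s(0)$, of $\tau$ and of the future edges. Given the redraw times, the rewards have mean $\bar r$ and are independent of the exchanges. Therefore, given $\tau$ and the awake set $A$ at epoch $0$, the mean of $U(m)$ is $v_A(m)$ for $0\le m\le\tau$.

After $\tau$, the vector $U(\tau+m)$ is $\alpha^m\hat Q(\tau,\tau+m)U(\tau)$ plus terms independent of $A$. The matrix $\hat Q(\tau,\tau+m)$ is independent of $(A,\tau,U(\tau))$. Call its mean $M_m$. Writing $\delta(m)=v_{A\cup\{i\}}(m)-v_A(m)$, we obtain
$$D_i=\mathrm E\left[\sum_{m=1}^{\tau}\beta^m\delta_i(m)+\beta^\tau e_i^\top H\delta(\tau)\right].$$
Since $\Pr\{\tau\ge m\}=(1-\nu)^{m-1}$, this gives (2.1).

If $\nu=1$, each $Q(k)$ is independent of $U(k-1)$ and of the earlier exchanges. Hence $\bar u=u$, $M_m=W^m$ and $I+H=G$. Only the term $\delta(1)=\alpha(W_{A\cup\{i\}}-W_A)u$ remains, and (2.2) follows. □

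**Lemma 2.2.** *There is a stochastic matrix $\Pi=\Pi(\theta)$ such that*
$$\dot\zeta_i=\kappa_0\sum_j\Pi_{ij}\frac{\partial\bar r_j}{\partial\zeta_i},\qquad \kappa_0=\frac{\nu(1-\alpha)}{(1-\gamma)(1-\alpha\beta)}.$$
*It satisfies $\Pi_{ii}\ge1-\alpha\beta$, and $\Pi_{ij}\le c_j/(1-\alpha\beta)$ for $j\ne i$. The mean ODE of the centralized estimator is*
$$\dot\xi_i=0,\qquad \dot\zeta_i=\frac{\nu}{1-\gamma}\frac{\partial\lambda}{\partial\zeta_i}.$$

*Proof.* An effort drawn at epoch $0$ affects $\mathbf r(\ell)$ only for $0\le\ell<\tau$. Given the redraw times, efforts and exchanges are independent. Substituting $U(k)=(1-\alpha)\sum_{\ell\le k}\alpha^{k-\ell}\hat Q(\ell,k)\mathbf r(\ell)$ into (2.3) gives the first formula, with
$$\Pi=(1-\gamma)(1-\alpha\beta)\sum_{\ell,m\ge0}\gamma^\ell(\alpha\beta)^m\,\mathrm E\big[\hat Q(\ell,\ell+m)\,\big|\,\text{redraw at }0,\ \tau>\ell\big].$$
Terms with $\gamma^\ell=0$ are omitted.

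The terms with $m=0$ give the bound on $\Pi_{ii}$. For $j\ne i$, the $(i,j)$ entry of $\hat Q(\ell,\ell+m)$ vanishes unless $j$ exchanges during those $m$ epochs. Given the redraw times, that event has probability at most $mc_j$. Summing over $m$ gives the bound on $\Pi_{ij}$. The centralized formulas follow from (2.3) with $r(m)$ in place of $U_i(m)$. □

These mean fields are smooth and bounded, so the mean ODEs have unique solutions for all $t\ge0$.

## 3 Loss of Communication

In this section, $C$ and $\kappa$ are positive constants. They may depend on the network, on $\alpha,\beta$ and on $\theta(0)$, but not on $t$. The same holds for constants implied by $O(\cdot)$ as $t\to\infty$.

**Lemma 3.1.** *Every solution satisfies $h_i(t)\ge-C\log(2+t)$. Consequently, if nonnegative functions $f_1,\ldots,f_q$ satisfy*
$$\dot h_i\le-\kappa f_i+C\sum_{l<i}f_l,\qquad i\le q,\tag{3.1}$$
*then $\int_0^tf_i=O(\log t)$ for all $i\le q$.*

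*Proof.* Since $\|v_A(m)\|_\infty\le R$, we have $|\Gamma_i(A)|\le2R/(1-\alpha)$. Thus $\dot\xi_i\ge-Cx_i\ge-Ce^{\xi_i}$, and so
$$e^{-\xi_i(t)}\le e^{-\xi_i(0)}+Ct.$$
The first claim follows from $h_i\ge\xi_i$. For the second, integrate (3.1) and use induction on $i$. □

### 3.1 Frequent Decisions

**Lemma 3.2.** *Let $W$ be a symmetric, stochastic, positive semidefinite $N\times N$ matrix. For $\varrho\in(0,1)$ and $i\ne j$, let $\psi=(I-\varrho W)^{-1}(e_i-e_j)$. Then*
$$\sum_l\psi_l=0,\qquad \psi_i=\max_l\psi_l,\qquad N\psi_i=\sum_l(\psi_i-\psi_l)\ge2.$$

*Proof.* The first identity holds because the columns of $W$ sum to one. As $\psi\ne0$, its maximum is positive. For $l\ne i$,
$$\psi_l\le\varrho(W\psi)_l<\max_{l'}\psi_{l'},$$
so the maximum is attained at $i$. Finally, $(I-\varrho W)^{-1}\succeq I$ gives $\psi_i-\psi_j\ge\|e_i-e_j\|^2=2$. □

In particular, the factor $G_{ii}-G_{ij}$ in (2.2) lies between $2/n$ and $1/(1-\alpha\beta)$. A neighbor whose mean register is smaller than that of $i$ therefore always pushes $i$ toward sleep.

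**Theorem 3.1.** *Let $\nu=1$, $1\le q\le n-1$ and $\Delta>0$. Suppose that, for every effort vector $b$,*
$$r_j(b)\le\frac1{n-i+1}\sum_{l\ge i}r_l(b)-\Delta\qquad\text{whenever } i\le q\text{ and }j>i.\tag{3.2}$$
*Then, for all $\alpha,\beta\in(0,1)$ and every $\theta(0)$,*
$$\int_0^tc_i=O(\log t),\qquad i\le q.$$
*If $q=n-1$, this holds for every component.*

*Proof.* Fix $i\le q$. Obtain $W'$ from $W$ by deleting the edges that meet $\{1,\ldots,i-1\}$, and define $u'$ from $W'$ as $u$ is defined from $W$. We have $\|W-W'\|_\infty\le\sum_{l<i}c_l$ and
$$u-u'=\alpha(I-\alpha W')^{-1}(W-W')u.$$
Hence $\|u-u'\|_\infty\le C\sum_{l<i}c_l$.

Take $j>i$, and apply Lemma 3.2 with $\varrho=\alpha$ to the block of $W'$ indexed by $\{i,\ldots,n\}$. Let $\lambda_i$ be the average of $\bar r_i,\ldots,\bar r_n$. Since $\psi$ and $\lambda_i-\bar r_l$ both sum to zero over the block, (3.2) gives
$$u_i'-u_j'=(1-\alpha)\sum_{l\ge i}\psi_l\bar r_l=(1-\alpha)\sum_{l>i}(\psi_i-\psi_l)(\lambda_i-\bar r_l)\ge2(1-\alpha)\Delta.$$

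The edges from $i$ to lower indices have total exchange probability at most $\sum_{l<i}c_l$. Substituting into (2.2), we get
$$\dot h_i\le-\frac{2\alpha\beta(1-\alpha)\Delta}{n}\,c_i+C\sum_{l<i}c_l .$$
Lemma 3.1 now applies. For the last claim, use $c_n\le\sum_{l<n}c_l$. □

We call rewards *steeply ranked* if (3.2) holds with $q=n-1$. Any rewards can be made so. Add $Mn^{-i}$ to $r_i$, and subtract the average of these constants from every reward. For $j>i$,
$$n^{-j}<\frac1{n-i+1}\sum_{l\ge i}n^{-l},$$
so (3.2) holds when $M$ is large. This change leaves $\lambda$ and $\bar\chi$ untouched, and does not depend on $\alpha$ or $\beta$.

Without a ranking hypothesis, we can still identify the possible limits.

**Theorem 3.2.** *Let $\nu=1$ and $\alpha,\beta\in(0,1)$. Suppose that $(x(t),y(t))$ converges to $(x^*,y^*)\in[0,1]^{2n}$, and that adjacent components have different mean rewards at $y^*$. Then $x_i^*x_j^*=0$ on every edge.*

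*Proof.* The quantities in (2.2) are continuous on the closed cube. Suppose the subgraph induced by $\{i:x_i^*>0\}$ has a connected part $A$ with at least two members.

The limit $u^*$ is not constant on $A$. If it were, the equation $(I-\alpha W)u=(1-\alpha)\bar r$ would make $\bar r(y^*)$ constant there. Hence some $i$ maximizes $u^*$ over $A$ and has a neighbor in $A$ with a strictly smaller value. By (2.2) and Lemma 3.2, $\dot h_i$ tends to a negative limit. This contradicts Lemma 3.1. □

### 3.2 Persistent Decisions

When actions persist, any strict ranking is enough. Condition (3.3) below holds for a given $\alpha$ once $\beta$ is close to one and $\nu$ is small.

**Theorem 3.3.** *Suppose that, for some $\Delta>0$, we have $r_i(b)\ge r_{i+1}(b)+\Delta$ for all $b$ and all $i<n$, and that*
$$1-\beta(1-\nu)\le\frac{(1-\alpha)\Delta}{24R|E|}.\tag{3.3}$$
*Then, for every $\theta(0)$ and every $i$, we have $\int_0^tc_i=O(\log t)$.*

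*Proof.* Let $i\notin A$, and let $\delta(m)$ be as in the proof of Lemma 2.1. It has sup norm at most $2R$, and lies within $4R\alpha^m$ of $u_{A\cup\{i\}}-u_A$. Also $(u_A)_i=\bar r_i$, $\|H\|_\infty\le\alpha/(1-\alpha)$ and $\nu\le1-\gamma$. Therefore, by (3.3),
$$\left|\Gamma_i(A)-\big((u_{A\cup\{i\}})_i-\bar r_i\big)\right|\le\frac{6R\alpha(1-\gamma)}{1-\alpha}\le\frac{\alpha p\Delta}4.\tag{3.4}$$

Call the connected part of the subgraph induced by $A\cup\{i\}$ that contains $i$ the *cluster* of $i$. If the cluster is $\{i\}$, then $W_{A\cup\{i\}}=W_A$ and $\Gamma_i(A)=0$.

Suppose instead that the cluster contains a neighbor $j$ of $i$, and that $i$ is its smallest index. The matrix
$$P=(1-\alpha)(I-\alpha W_{A\cup\{i\}})^{-1}$$
is stochastic, and its $i$th row is supported on the cluster. Since $W_{A\cup\{i\}}\preceq W_{\{i,j\}}$, comparison with the single edge gives
$$1-P_{ii}\ge\frac{\alpha p}{2(1-\alpha+\alpha p)}\ge\frac{\alpha p}2 .$$
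Every other member of the cluster has mean reward at most $\bar r_i-\Delta$. Thus $(u_{A\cup\{i\}})_i-\bar r_i\le-\alpha p\Delta/2$, and (3.4) yields $\Gamma_i(A)\le-\alpha p\Delta/4$.

Let $f_i$ be the probability that $i$ is awake and is the smallest index in a cluster of size at least two. The probability that $i$ is awake in a cluster containing a smaller index is at most $\sum_{l<i}f_l$, and $\Gamma_i$ is bounded on that event. Hence (2.1) implies (3.1) for all $i$.

An exchange requires a cluster of size at least two, so $c_j\le\sum_if_i$ for each $j$. Lemma 3.1 completes the proof. □

### 3.3 Effect on the Average Reward

**Theorem 3.4.** *Assume the hypotheses of Theorem 3.1 with $q=n-1$, or those of Theorem 3.3. Then*
$$\dot\zeta_i=\kappa_0\frac{\partial\bar r_i}{\partial\zeta_i}+y_i(1-y_i)\,\varepsilon_i(t),\qquad\int_0^t|\varepsilon_i|=O(\log t).$$
*Suppose in addition that, for every $i$, changing $b_i$ from $0$ to $1$ always strictly lowers $r_i$ and strictly raises $r$. Then $\lambda(\theta(t))\to\inf\lambda$ from every initial policy. Under the centralized mean ODE, $\lambda(\theta(t))\to\sup\lambda$.*

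*Proof.* We have $|\partial\bar r_j/\partial\zeta_i|\le2Ry_i(1-y_i)$. Lemma 2.2 then gives the formula with $|\varepsilon_i|\le C\sum_jc_j$, and the integral bound follows from Theorem 3.1 or 3.3.

Let $F(\zeta)=2\zeta+2\sinh\zeta$, so that $F'(\zeta_i)=1/(y_i(1-y_i))$. Under the additional hypothesis,
$$F(\zeta_i(t))\le F(\zeta_i(0))-\kappa t+C\log(2+t).$$
Thus every $y_i$ tends to $0$. Under the centralized ODE, $F(\zeta_i)$ increases at a rate bounded away from zero, so every $y_i$ tends to $1$. Since $\lambda$ is increasing in each $y_i$, both conclusions follow. □

The same outcome occurs when a single base station collects the benefit of everyone's effort.

**Corollary 3.1.** *Let $\nu=1$, $r_0>0$ and $0<\eta<B$, and let*
$$r_1(b)=r_0+B\sum_{j\ge2}b_j,\qquad r_j(b)=-\eta b_j\quad(j\ge2).$$
*On every connected graph, for all $\alpha,\beta\in(0,1)$ and every $\theta(0)$, we have $\lambda(\theta(t))\to\inf\lambda$. Under the centralized mean ODE, $\lambda(\theta(t))\to\sup\lambda$.*

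*Proof.* Condition (3.2) holds with $q=1$ and $\Delta=r_0/n$, so $\int_0^tc_1=O(\log t)$. For $j\ge2$, Lemma 2.2 gives
$$\frac d{dt}F(\zeta_j)=\kappa_0(B\Pi_{j1}-\eta\Pi_{jj})\le Cc_1-\kappa.$$
The argument of Theorem 3.4 now applies to $y_2,\ldots,y_n$. □

There is no conflict with [6, Theorem 5.1]. At a fixed $\theta$ the drift toward sleep vanishes in the limit taken there. But for the base station it has one sign, so it accumulates for every $\alpha<1$.

The results do use two features of this network: sleeping affects no reward, and waking probabilities may approach zero. We have not excluded perpetual oscillation when $\nu=1$ and the rewards are distinct but not steeply ranked.

## 4 Correction Protocol

We return to an arbitrary network satisfying Assumption 1.1. Fix $\theta$, a component $i$ and one coordinate of $\theta_i$. Write $z(k)$ and $\nabla(k)$ for the corresponding trace and score. Define
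$$\phi(k)=Y_i(k)-\frac1n\sum_jY_j(k).$$
Exchanges preserve the sum of the registers, so
$$Y_i(k)-\alpha Y_i(k-1)=r(k)+\phi(k)-\alpha\phi(k-1).\tag{4.1}$$

If we multiply (4.1) by $z(k)$ and average, the last two terms leave the bias $(1-\alpha\beta)\mathrm E[z\phi]$. Component $i$ does not know $\phi(k)$. It can learn this value afterward, if the network averages a frozen copy of $Y(k)$. We do this for one copy at a time, and discard each copy at a random time.

Let $\mathcal T\subset\mathbb Z$ be a stationary renewal set, independent of the chain, whose gaps $\Lambda$ satisfy
$$\Pr\{\Lambda\ge m\}=m^{-3},\qquad m\ge1.$$
Their mean is $\mu=\sum_{m\ge1}m^{-3}<2$. The components generate $\mathcal T$ from a common seed.

At the end of each epoch $\ell\in\mathcal T$, every component copies its register into a second register and saves its trace. Each exchange averages both registers. The second register receives no rewards and is not discounted. Its change at component $i$ during epoch $\ell+m$ is
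$$J_m(\ell)=\Big[\big(\hat Q(\ell,\ell+m)-\hat Q(\ell,\ell+m-1)\big)Y(\ell)\Big]_i .$$
At epoch $k$, let $\ell$ be the last point of $\mathcal T$ strictly before $k$, and let $m=k-\ell$. The corrected estimator is
$$\hat\chi_i(k)=z(k)\big(Y_i(k)-\alpha Y_i(k-1)\big)+(1-\alpha\beta)\,\mu m^3\,z(\ell)J_m(\ell).\tag{4.2}$$

It needs no identifiers and no knowledge of the graph or of the exchange rates. We also allow $\alpha=0$. In that case the first register need not be sent, and each exchange carries one scalar.

The next bound is a form of [6, Lemma 6.1]. We include a short proof.

**Lemma 4.1.** *We have $\|\hat Q(\ell,k)-\mathcal E\|\le1$. There are $C_0<\infty$ and $\rho\in(0,1)$ such that*
$$\mathrm E\big[\|\hat Q(\ell,k)-\mathcal E\|\,\big|\,\mathcal F_\ell\big]\le C_0\rho^{k-\ell}.$$

*Proof.* Each exchange is an orthogonal projection that fixes constant vectors. A product of orthogonal projections preserves the length of a vector only if every factor fixes that vector. So a product whose pairs connect all components has norm less than one on vectors with sum zero.

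By Assumption 1.1, there is an $N$ such that, from every state, the next $N$ epochs produce such a product with positive probability. Only finitely many states and products are involved. Apply submultiplicativity to successive blocks of $N$ epochs. □

Let $\omega_m(\ell)$ equal $\mu m^3$ if $\ell\in\mathcal T$ and the following gap is at least $m$, and zero otherwise.

**Lemma 4.2.** *We have $\mathrm E[\omega_m(\ell)]=1$. There is an absolute constant $C$ such that, for every finitely supported deterministic sequence $f$,*
$$\mathrm E\left[\Big(\sum_\ell(\omega_m(\ell)-1)f(\ell)\Big)^2\right]\le Cm^3\sum_\ell f(\ell)^2.$$

*Proof.* The mean is one because $\Pr\{\ell\in\mathcal T\}=1/\mu$.

Let $v_s=\Pr\{s\in\mathcal T\,|\,0\in\mathcal T\}$ for $s\ge0$, and put $v_s=0$ for $s<0$. With $\Phi(\sigma)=\sum_{s\ge0}(s+1)^{-3}\sigma^s$, the renewal equation gives
$$\sum_{s\ge0}\Big(v_s-\frac1\mu\Big)\sigma^s=\frac{\mu-\Phi(\sigma)}{1-\sigma}\cdot\frac1{\mu\Phi(\sigma)} .$$
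The first factor has coefficients of order $s^{-2}$. The second has absolutely summable coefficients by the geometric series, since those of $1-\Phi$ have absolute sum $\mu-1<1$. Hence $\sum_{s\ge0}|v_s-1/\mu|<\infty$.

For $s\ge1$,
$$\operatorname{Cov}(\omega_m(0),\omega_m(s))=\mu\,\mathrm E\big[v_{s-\Lambda}-1/\mu\,\big|\,\Lambda\ge m\big].$$
The absolute values of these covariances sum to at most $\mathrm E[\Lambda|\Lambda\ge m]+C\le3m/2+C$. The variance is at most $\mu m^3$. The claim follows from $2|f(\ell)f(\ell')|\le f(\ell)^2+f(\ell')^2$. □

## 5 Comparison with the Centralized Estimator

In this section, $C$ depends only on $n$, $R$, $L$ and the constants of Lemma 4.1. We write $\|X\|_{L^2}$ for the root mean square of $X$.

**Lemma 5.1.** *Let $V(k)=\|(I-\mathcal E)Y(k)\|$. Then*
$$\|V(k)\|_{L^2}\le C,\qquad \|z(k)V(k)\|_{L^2}\le C\min\{k,(1-\beta)^{-1}\}^{1/2}.$$

*Proof.* We have
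$$(I-\mathcal E)Y(k)=\sum_{\ell=1}^k\alpha^{k-\ell}\big(\hat Q(\ell,k)-\mathcal E\big)\mathbf r(\ell).$$
Lemma 4.1 and Minkowski's inequality give
$$\|V(k)\|_{L^4}\le\sqrt n\,R\sum_{m\ge0}(C_0\rho^m)^{1/4}.$$
The trace is a weighted sum of bounded martingale differences. By Azuma's inequality,
$$\|z(k)\|_{L^4}\le C\Big(\sum_{m<k}\beta^{2m}\Big)^{1/2}.$$
Now apply Hölder's inequality. □

**Theorem 5.1.** *Under Assumption 1.1, hold $\theta$ fixed, and let $\alpha\in[0,1)$ and $\beta\in(0,1)$. For every initial state and every $K\ge1$, each coordinate of*
$$D_K=\frac1K\sum_{k=1}^K\big(\hat\chi_i(k)-\bar\chi_i(k)\big)$$
*satisfies*
$$|\mathrm E[D_K]|\le\frac{C}{K\sqrt{1-\beta}},\qquad \|D_K\|_{L^2}\le\frac C{\sqrt K}\left(1+\frac{1-\alpha\beta}{\sqrt{1-\beta}}\right).$$
*In particular, $\hat\chi$ and $\bar\chi$ have the same mean field. If $\alpha\ge\beta$, then $\|D_K\|_{L^2}\le3C/\sqrt K$, uniformly in $\beta$.*

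*Proof.* The recursion for the trace gives
$$\sum_{k=1}^Kz(k)\big(\phi(k)-\alpha\phi(k-1)\big)=\alpha\beta z(K)\phi(K)-\alpha\sum_{k=1}^K\nabla(k)\phi(k-1)+(1-\alpha\beta)\sum_{\ell=1}^Kz(\ell)\phi(\ell).$$
The increments $J_m(\ell)$ telescope, so
$$\phi(\ell)=\big[(\hat Q(\ell,K)-\mathcal E)Y(\ell)\big]_i-\sum_{m=1}^{K-\ell}J_m(\ell).$$
Combining these identities with (4.1) and (4.2), we obtain
$$\begin{aligned}
KD_K={}&\alpha\beta z(K)\phi(K)-\alpha\sum_{k=1}^K\nabla(k)\phi(k-1)\\
&+(1-\alpha\beta)\sum_{\ell=1}^Kz(\ell)\big[(\hat Q(\ell,K)-\mathcal E)Y(\ell)\big]_i\\
&+(1-\alpha\beta)\sum_{m=1}^{K-1}\sum_{\ell=1}^{K-m}(\omega_m(\ell)-1)\,z(\ell)J_m(\ell)\\
={}&\textbf{(A)}+\textbf{(B)}+\textbf{(C)}+\textbf{(D)}.
\end{aligned}$$

Since $|\phi(k)|\le V(k)$, Lemma 5.1 bounds the $L^2$ norm of **(A)** by $C\min\{K,(1-\beta)^{-1}\}^{1/2}$.

Term **(B)** is a sum of martingale differences with bounded second moments. Its mean is zero, and its $L^2$ norm is at most $C\sqrt K$.

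For **(C)**, we use $\hat Q-\mathcal E=(\hat Q-\mathcal E)(I-\mathcal E)$. Conditioning on $\mathcal F_\ell$ and applying Lemmas 4.1 and 5.1,
$$\|\textbf{(C)}\|_{L^2}\le\frac{C(1-\alpha\beta)}{\sqrt{1-\beta}}\sum_{\ell=1}^K\rho^{(K-\ell)/2}\le\frac{C(1-\alpha\beta)}{\sqrt{1-\beta}} .$$

For **(D)**, the same factorization gives
$$|J_m(\ell)|\le2\,\|\hat Q(\ell,\ell+m-1)-\mathcal E\|\,V(\ell),$$
and hence $\mathrm E[z(\ell)^2J_m(\ell)^2]\le C\rho^m/(1-\beta)$. Condition on the whole trajectory of the chain, which is independent of $\mathcal T$. By Lemma 4.2, **(D)** has mean zero, and
$$\|\textbf{(D)}\|_{L^2}\le(1-\alpha\beta)\sum_{m\ge1}\left(\frac{CKm^3\rho^m}{1-\beta}\right)^{1/2}\le\frac{C(1-\alpha\beta)\sqrt K}{\sqrt{1-\beta}} .$$

Only **(A)** and **(C)** contribute to the mean, which proves the first bound. Adding the four norms proves the second. If $\alpha\ge\beta$, then $1-\alpha\beta\le2(1-\beta)$, which gives the last assertion. □

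The mean ODE of the corrected estimator is therefore the centralized one. In the networks of Section 2 it leaves the waking probabilities unchanged. In the examples where the uncorrected ODE reaches $\inf\lambda$, it reaches $\sup\lambda$.

Theorem 5.1 also applies to each batch of an algorithm that holds $\theta$ fixed within batches and restarts its traces, registers and renewal set between them. We have not analyzed the recursion that updates $\theta$ with (4.2) at every epoch. Its weights are unbounded, so [6, Theorem 7.1] does not cover it as stated.
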